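# On the compactness of existence and uniqueness of extensions in dialectical argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theory of the logic DEFLOG can have no extension, or two, although each of its finite subtheories has exactly one. This paper determines how large the inspected subtheories must be before such discrepancies disappear. The main result is that, for an infinite cardinal κ, the existence of extensions for all subtheories of size less than κ guarantees an extension of the whole theory if and only if there is a supercompact cardinal ≤ κ. The same threshold holds for the local notion of dialectical interpretability, and for stable models of normal logic programs under restriction of the vocabulary. Uniqueness behaves very differently: if every countable subtheory has exactly one extension, so does the theory. For Dung's frameworks under restriction to sets of arguments, a supercompact cardinal gives a threshold for existence, while under V = L there is none.

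## 1 INTRODUCTION

When a classical theory has no model, a finite part of it is to blame. When a defeasible theory has no extension, one would likewise like to find the cause in a small part.

Verheij (2002) studied the relation between local and global interpretability in DEFLOG, a logic in which support and attack are themselves expressed by sentences. He characterized the existence and the number of extensions in terms of dialectical justification. He also noted two failures of compactness. One of his theories, a form of Yablo's (1993) paradox, has no extension although its finite subtheories do. Another has two extensions although its finite subtheories have exactly one. Both theories are countable. They leave open whether countable subtheories, or subtheories of some other fixed size, are enough to detect these defects.

For existence, this amounts to asking whether the obstructions can be listed at all. Particular lists have been studied for kernels of digraphs, which become the stable extensions of Dung (1995) when the arcs are reversed. A finitely branching digraph without odd cycles has a kernel (Richardson 1953). It was conjectured that in general Yablo's pattern is the only further obstruction (Walicki 2019; cf. Rabern *et al.* 2013, Beringer and Schindler 2017). Dyrkolbotn *et al.* (2026) proved this for digraphs with countably many ends. Zeng (2026) refuted the general conjecture with a digraph of size continuum, which does not exclude a longer list. Positive results on infinite frameworks and programs under finiteness restrictions are given by Baselice *et al.* (2009), Baumann and Spanring (2015), and Andrews and San Mauro (2025).

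Here both compactness questions are settled for DEFLOG, with no restriction on the theories. For existence, the exact threshold is the least supercompact cardinal. In particular, a *set* of obstructions accounts for all theories without extensions if and only if a supercompact cardinal exists. For unique existence, the exact threshold is ℵ₁. Ambiguity explains the gap: if a theory has no extension while all its countable subtheories do, then one of these has continuum many.

The set-theoretic input to the main theorem is Magidor's (1971) reflection theorem for second-order logic. Large cardinals have other characterizations by compactness, for instance for omitting types (Boney 2020) and for list colourings (Feller and Holy 2026). The difficulty in the present case comes from nonmonotonicity. Deleting sentences can destroy an extension, so the usual ways of coding a constraint, by a guarded odd loop or Yablo sequence, leave a countable subtheory without extensions. Our counterexample has to survive every deletion that makes it small.

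Section 2 explains the construction informally, and section 3 contains the results on DEFLOG. Section 4 treats logic programs and Dung's frameworks. For the latter, independence is proven relative to a supercompact cardinal, but the exact threshold is not determined. We work in ZFC throughout.

## 2 A REGRESS THAT SMALL FRAGMENTS ESCAPE

Consider statements q⁰, q¹, q², …, each of which is defeated exactly when all later ones are justified. They cannot be evaluated. If one were defeated, the next would be justified, and also defeated. If none were defeated, all would be.

To express this regress, each statement needs a test of whether all later statements are justified. Our test is a dispute between *hypotheses* and *pieces of evidence*. A piece of evidence answers a yes-or-no question, and a hypothesis answers all questions. The statement under test is attacked when some hypothesis and some piece of evidence are accepted together.

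If all later statements are justified, a hypothesis conflicts only with other hypotheses and with evidence that contradicts it. Some hypothesis always fits the evidence, so the attack takes place. If a later statement fails, additional conflicts set every hypothesis against every piece of evidence, so the attack does not take place.

A fragment of the theory that preserves both behaviours must meet two demands. It needs a hypothesis for every way of answering its own questions. It also needs an additional conflict for each of its hypotheses and each of its questions. The additional conflicts are designed to work only when evidence on further questions is present, so the two demands feed each other. Below the first supercompact cardinal, matters can be arranged so that no small fragment meets both. Every test in a small fragment is then defective, and the regress can be evaluated.

## 3 DEFLOG AND COMPACTNESS

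### 3.1 THEORIES, EXTENSIONS AND THE MAIN THEOREM

Sentences are built from elementary sentences, of which there may be any number, by a unary connective × and a binary connective →. A *theory* is a set of sentences, and a *subtheory* is any subset. Definitions (i)–(iii) are Verheij's (2002).

(i) A set T *supports* φ if φ can be obtained from T by zero or more applications of Modus ponens for →. It *attacks* φ if it supports ×φ, and it attacks a set if it attacks a member. It is *conflict-free* if it attacks nothing that it supports.

(ii) A set J ⊆ Δ *specifies an extension* of Δ if J is conflict-free and attacks every sentence of Δ \ J. Distinct such sets specify distinct extensions.

(iii) A Δ-*argument* is a conflict-free subset of Δ. Two arguments are *compatible* if their union is conflict-free. A Δ-argument is *dialectically justifying* if it attacks each Δ-argument incompatible with it. A sentence is *dialectically interpretable* with respect to Δ if some dialectically justifying Δ-argument supports or attacks it.

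(iv) A theory is *locally interpretable* if all its sentences are dialectically interpretable with respect to it.

(v) Let κ be an infinite cardinal. A property of theories is κ-*compact* if a theory has it whenever all its subtheories of size less than κ have it.

A theory with an extension is locally interpretable, but not conversely (Verheij 2002, section 3.4).

**Theorem 1**
> For every infinite cardinal κ, the following are equivalent.
>
> (a) There is a supercompact cardinal ≤ κ.
>
> (b) Having an extension is κ-compact.
>
> (c) Being locally interpretable is κ-compact.

The proof is completed in section 3.5. Supercompactness enters it only through the following result (Magidor 1971; see also Magidor and Väänänen 2011).

**Magidor's theorem**
> Let κ be an infinite cardinal. There is a supercompact cardinal ≤ κ if and only if every second-order sentence that is true in a structure of finite signature is true in some substructure of size less than κ.

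### 3.2 PACKAGES OF RULES

Nested conditionals can tie finitely many rules together, so that deleting any part disables them all.

(vi) Let 𝒜 be a set of elementary sentences, called *assumptions*. A *rule* B ⇒ χ is a sentence b₁ → (b₂ → … (bₘ → χ)…). Its body B = {b₁, …, bₘ} consists of elementary sentences. Its head χ is an elementary sentence outside 𝒜, or ×a with a ∈ 𝒜. A *package* is a finite non-empty set of rules.

(vii) A *system* (𝒜, 𝒫) consists of a set of assumptions and a set of packages. A *subsystem* is a pair (𝒜′, 𝒫′) with 𝒜′ ⊆ 𝒜 and 𝒫′ ⊆ 𝒫. A set S ⊆ 𝒜′ is *stable* in it if, for each a ∈ 𝒜′, we have a ∈ S exactly when ×a is not derivable from S by the rules in the packages of 𝒫′.

*Proposition 1*
> For every system there are a theory Δ and an assignment of a subsystem to each Δ′ ⊆ Δ, such that Δ′ has an extension exactly when its subsystem has a stable set. This subsystem has at most |Δ′| assumptions, and for Δ′ = Δ it is the whole system.

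*Proof:* For each package $P=\{\rho_1,\dots,\rho_r\}$ take a new elementary sentence $g_P$, and put

$$s_{P,i}=g_P\to\rho_i,\qquad t_P=s_{P,1}\to(s_{P,2}\to\cdots(s_{P,r}\to g_P)\cdots).$$

Let Δ consist of 𝒜 and all these sentences. Given Δ′, let 𝒜′ = Δ′ ∩ 𝒜, and let 𝒫′ consist of the packages P for which $t_P$ and all $s_{P,i}$ are in Δ′.

Call the consequent of a conditional, the consequent of that consequent, and so on, its *tails*. Modus ponens produces only tails of the initial sentences. No assumption and no $s_{P,i}$ is a tail of a sentence of Δ, and $g_P$ is a tail of $t_P$ only. Hence a subset of Δ supports $g_P$ exactly when it contains $t_P$ and all $s_{P,i}$. It supports only those assumptions that it contains, and it can attack only assumptions.

A set specifying an extension of Δ′ therefore has the form S ∪ (Δ′ \ 𝒜) with S ⊆ 𝒜′. A set of this form attacks a exactly when ×a is derivable from S by the rules of 𝒫′. So it specifies an extension exactly when S is stable. QED

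### 3.3 A THEORY WITHOUT EXTENSIONS

In sections 3.3 and 3.4, κ is an infinite cardinal and there is no supercompact cardinal ≤ κ. We first put this hypothesis in combinatorial form. Subsets are identified with their characteristic functions.

*Proposition 2*
> There is a set W, with non-empty finite sets $F_0(z,w)\subseteq F_1(z,w)\subseteq\cdots\subseteq W$ for all z ⊆ W and w ∈ W, that has the following property. Let X be a non-empty subset of W and Z a family of subsets of W, such that
>
> (1) every subset of X equals z ∩ X for some z ∈ Z, and
>
> (2) $F_k(z,w)\subseteq X$ for all z ∈ Z, w ∈ X and k ∈ ℕ.
>
> Then |X| ≥ κ.

*Proof:* By Magidor's theorem, some second-order sentence φ is true in a structure 𝔄 of finite signature and in no substructure of size less than κ. The domain A of 𝔄 is infinite, and we may take it to be disjoint from its power set ℘(A). Fix a bijection π: A² → A.

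Put W = A ∪ ℘(A). Let 𝔚 be the first-order structure on W that has a predicate for A, the relations and the graphs of the operations of 𝔄, the graph of π, and membership between A and ℘(A). Since π codes relations on A by subsets of A, the sentence φ translates into a first-order sentence φ* true in 𝔚.

There are binary operations h₀, h₁, … on W such that every non-empty set closed under them is the domain of an elementary substructure of 𝔚. Indeed, take a pairing function on W, and write each of the countably many Skolem functions as a unary function applied to iterated pairs. For z ⊆ W choose m(z) ∈ W, with m(z) ∈ z if z is non-empty. Define

$$F_k(z,w)=\{m(z),\ z\cap A\}\cup\{h_i(m(z),w): i\le k\},$$

where z ∩ A is regarded as an element of W.

Let X and Z satisfy (1) and (2). Given b ∈ X, choose z ∈ Z with z ∩ X = {b}. By (2), m(z) ∈ z ∩ X, so m(z) = b. By (2) again, $h_i(b,w)\in X$ for all w ∈ X and all i. Thus X is the domain of an elementary substructure of 𝔚, and φ* holds there.

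In particular, X ∩ A carries a substructure 𝔅 of 𝔄, and π restricts to a bijection from (X ∩ A)² onto X ∩ A. By (1) and (2), every subset of X ∩ A is the intersection with X of an element z ∩ A of X. So the set quantifiers of φ*, interpreted in X, range over all subsets of the domain of 𝔅. Hence φ is true in 𝔅, and |X| ≥ κ. QED

We now define a system Σ. It has a *level* for each n ∈ ℕ. The assumptions of level n are

- the statement $q^n$;
- a *hypothesis* $c^n_z$ for each z ⊆ W;
- a *piece of evidence* $e^n(w,\varepsilon,k)$ for each w ∈ W, ε ∈ {0, 1} and k ∈ ℕ. The number k is its *index*.

The level also has two elementary sentences $u^n$ and $v^n$ that are not assumptions. The superscript n is omitted when the level is fixed. Put

$$T_k=\{q^{n+1},\dots,q^{n+k+1}\},\qquad E_k(z,w)=\{e(w',\varepsilon,k): w'\in F_k(z,w),\ \varepsilon\in\{0,1\}\}.$$

A *conflict* between assumptions a and b with *guard* G is the pair of rules G ∪ {a} ⇒ ×b and G ∪ {b} ⇒ ×a. Each level has the following conflicts, for all values of the parameters.

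| Type | Between | Guard |
|---|---|---|
| 1 | $c_z$ and $c_{z'}$, where z ≠ z′ | empty |
| 2 | $e(w,0,j)$ and $e(w,1,k)$ | $T_{\max(j,k)}$ |
| 3 | $c_z$ and $e(w,1-z(w),j)$ | $T_j$ |
| 4 | $c_z$ and $e(w,z(w),j)$ | $T_j\cup E_k(z,w)$, where k > j |

It also has *reporting rules* for hypotheses and for evidence, and one *final rule*:

$$\{c_z\}\Rightarrow u,\qquad T_k\cup\{e(w,\varepsilon,k)\}\Rightarrow v,\qquad \{u,v\}\Rightarrow\times q .$$

Each conflict of type 1, 2 or 3 is a package, as is each reporting rule and the final rule. The conflict of type 4 with parameters z, w, j, k occurs in just one package. That package also contains

- the type 3 conflict between $c_z$ and $e(w,1-z(w),j)$;
- for each $w'\in F_k(z,w)$, the type 2 conflict between $e(w',0,k)$ and $e(w',1,k)$, and the reporting rules of these two assumptions.

This completes the definition of Σ.

Fix a subsystem, possibly Σ itself, and a level n. An assumption is *present* if it belongs to the subsystem. A rule or conflict is present if it is listed in a package of the subsystem. A hypothesis or piece of evidence is *effective* if both it and its reporting rule are present.

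Let N = ℕ ∪ {∞}, with ∞ + 1 = ∞. The *input* at level n of a set S of assumptions is the length x ∈ N of the longest initial segment of $q^{n+1},q^{n+2},\dots$ contained in S. Thus $T_k\subseteq S$ exactly when k < x.

For x ∈ N, define an undirected graph $\Gamma_x$. Its vertices are the present hypotheses and the present pieces of evidence of index less than x. Two vertices are adjacent if there is between them

- a present conflict of type 1, 2 or 3, or
- a present conflict of type 4 with k ≥ x for which all members of $E_k(z,w)$ are present.

A maximal independent set of $\Gamma_x$ *fires* if the final rule is present and the set contains both an effective hypothesis and an effective piece of evidence.

*Proposition 3*
> Let S be a set of present assumptions with input x at level n. The stability condition holds for all present assumptions of level n if and only if
>
> (1) S contains all present evidence of level n with index at least x;
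>
> (2) the vertices of $\Gamma_x$ in S form a maximal independent set I; and
>
> (3) q ∈ S exactly when q is present and I does not fire.

*Proof:* A conflict involving a piece of evidence of index k has $T_k$ in its guard. So evidence of index at least x is never attacked, and stability implies (1). Conflicts of types 1–3 between vertices of $\Gamma_x$ have their guards in S. So stability implies, as does (2), that S does not contain both ends of such a conflict when it is present. In proving either direction we may therefore assume this fact and (1).

Consider a present conflict of type 4 between vertices of $\Gamma_x$. Then j < x, so $T_j\subseteq S$. If k < x, the type 2 conflicts in its package prevent $E_k(z,w)\subseteq S$. If k ≥ x, then by (1) that inclusion holds exactly when all members of $E_k(z,w)$ are present.

Consequently a vertex is attacked exactly when it has a neighbour in S, and stability at the vertices amounts to (2). Moreover u is derived exactly when I contains an effective hypothesis, and v exactly when I contains an effective piece of evidence. So stability at q amounts to (3). QED

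*Proposition 4*
> Σ has no stable set.

*Proof:* If x is finite, every hypothesis is adjacent in $\Gamma_x$ to every piece of evidence in $\Gamma_x$, by a conflict of type 3 or by one of type 4 with k = x. So no maximal independent set fires.

Let I be a maximal independent set of $\Gamma_\infty$. The edges of this graph are those of types 1–3. Suppose that I contains no hypothesis, and let z be the set of all w for which some e(w, 1, k) is in I. By the type 2 edges, all evidence in I agrees with z. Then $c_z$ could be added to I, which is impossible. So I contains a hypothesis $c_z$. It then contains no other hypothesis and no evidence that disagrees with z. By maximality it contains every e(w, z(w), k). Hence I fires.

By Proposition 3, a stable set would therefore omit $q^n$ exactly when it contains all $q^m$ with m > n. This is the impossible regress of section 2. QED

### 3.4 THE SMALL SUBTHEORIES

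The next proposition is the heart of the argument. It says that every test in a small subsystem is defective.

*Proposition 5*
> In a subsystem of Σ with fewer than κ assumptions, each level satisfies at least one of the following.
>
> (A) Some maximal independent set of $\Gamma_\infty$ does not fire.
>
> (B) There is an m ∈ ℕ such that, for every x ∈ N with x ≥ m, some maximal independent set of $\Gamma_x$ fires.

*Proof:* Suppose that both fail. Then every maximal independent set of $\Gamma_\infty$ fires, and in particular the final rule is present. Also there are arbitrarily large finite x for which no maximal independent set of $\Gamma_x$ fires. Call these x *critical*. Any two non-adjacent vertices lie in a maximal independent set. So for critical x, every effective hypothesis is adjacent in $\Gamma_x$ to every effective piece of evidence of index less than x.

Let Z be the set of z for which $c_z$ is effective. Let X be the set of w for which there is an index k(w) such that both e(w, 0, k(w)) and e(w, 1, k(w)) are effective. Then |X| < κ.

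*Claim.* Let $c_z$ and e(w, ε, j) be effective and non-adjacent in $\Gamma_\infty$. Then $F_k(z,w)\subseteq X$ for all k, and the type 3 conflict between $c_z$ and e(w, 1 − z(w), j) is present.

To see this, take a critical x > j. The two vertices are adjacent in $\Gamma_x$ but not in $\Gamma_\infty$, so the edge is of type 4, with some parameter k ≥ x. All members of $E_k(z,w)$ are then present. The package of the conflict supplies their reporting rules, as well as the stated type 3 conflict. Hence $F_k(z,w)\subseteq X$. As x can be arbitrarily large and the sets $F_k(z,w)$ increase, the claim follows.

Any maximal independent set of $\Gamma_\infty$ fires, and so contains a pair as in the claim. Hence X is non-empty.

Next let z ∈ Z and w ∈ X. The vertices $c_z$ and e(w, z(w), k(w)) are effective. They are non-adjacent in $\Gamma_\infty$, since only a conflict of type 4 could join them. The claim gives condition (2) of Proposition 2. It also shows that

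$$c_z\text{ is adjacent in }\Gamma_\infty\text{ to }e(w,1-z(w),k(w)).\tag{$*$}$$

Finally let Y ⊆ X. The set {e(w, Y(w), k(w)) : w ∈ X} is independent in $\Gamma_\infty$, since evidence about different elements w is never in conflict. Extend it to a maximal independent set. That set fires, so it contains some $c_z$ with z ∈ Z. By (∗), z ∩ X = Y.

So condition (1) of Proposition 2 holds too, and |X| ≥ κ. This is a contradiction. QED

The levels are joined by a form of König's lemma.

*Proposition 6*
> Let $f_0,f_1,\dots$ be maps from N to N, each of which fixes ∞ or has finite range. Then there are $y_0,y_1,\dots\in N$ with $y_n=f_n(y_{n+1})$ for all n.

*Proof:* If all but finitely many of the maps fix ∞, put $y_n=\infty$ for large n and compute the other values downwards. Otherwise infinitely many of the maps have finite range. For fixed n, the ranges of $f_n\circ\cdots\circ f_m$ then decrease with m and are eventually finite. So they are eventually equal to a non-empty set $R_n$, and $R_n=f_n(R_{n+1})$. Choose $y_0\in R_0$, and then successively preimages $y_{n+1}\in R_{n+1}$. QED

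*Proposition 7*
> Every subsystem of Σ with fewer than κ assumptions has a stable set.

*Proof:* For each level n and each x ∈ N, choose a maximal independent set of $\Gamma_x$. Complete it to a set $S_n(x)$ of assumptions of level n as prescribed by (1) and (3) of Proposition 3. Put $f_n(x)=x+1$ if $q^n\in S_n(x)$, and $f_n(x)=0$ otherwise.

If $q^n$ is absent, $f_n$ is constant. If it is present, Proposition 5 allows the choices to be made so that $f_n(\infty)=\infty$, in case (A), or so that $f_n(x)=0$ for all x ≥ m, in case (B). In the latter case $f_n$ has finite range.

Take a sequence $(y_n)$ from Proposition 6, and let $S=\bigcup_n S_n(y_{n+1})$. Then $y_n=0$ if $q^n\notin S$, and $y_n=y_{n+1}+1$ if $q^n\in S$. Hence $y_n$, whether finite or not, is the length of the longest initial segment of $q^n,q^{n+1},\dots$ contained in S. The input of S at level n is therefore $y_{n+1}$, and S is stable by Proposition 3. QED

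### 3.5 THE EXISTENCE OF EXTENSIONS

One more fact is needed to bring in dialectical justification. Its proof follows Neumann-Lara's (1971) argument for semikernels of digraphs.

*Proposition 8*
> If every subtheory of Δ is locally interpretable, then Δ has an extension.

*Proof:* The empty argument is dialectically justifying. So is the union of a chain of dialectically justifying arguments, since derivations are finite. Let C be a maximal dialectically justifying Δ-argument. It contains each sentence of Δ that it supports, since adding such a sentence changes neither attacks nor compatibility.

Let Δ′ consist of the sentences of Δ not attacked by C, and let φ ∈ Δ′. Some argument C′, dialectically justifying with respect to Δ′, supports or attacks φ. As C does not attack C′, the two are compatible.

Let B be a Δ-argument not attacked by C ∪ C′. Then B ⊆ Δ′, and B is compatible with C. The Δ′-argument B ∪ C is not attacked by C′, so it is compatible with C′. This shows that C ∪ C′ is dialectically justifying with respect to Δ, whence C′ ⊆ C. Since C does not attack φ, it supports φ, and so φ ∈ C. Thus Δ′ = C, and C specifies an extension. QED

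*Proof of Theorem 1:* Assume (a), and let Δ be a non-empty theory. Form the structure whose domain is the set of all sentences over the elementary sentences occurring in Δ. Give it a predicate for Δ, the operations × and →, and two operations returning the immediate subsentences of a sentence (and fixing elementary sentences). Each substructure consists of all sentences over some subset of the elementary sentences, and its predicate is a subtheory of Δ.

Support is definable in second-order logic, as membership in every superset closed under Modus ponens. Hence "has no extension" and "is not locally interpretable" are expressed by second-order sentences, uniformly in all these substructures. By Magidor's theorem, either defect of Δ is shared by a subtheory of size less than κ. This proves (b) and (c).

Assume (c), and let all subtheories of Δ of size less than κ have extensions. They are then locally interpretable. By (c), every subtheory of Δ is locally interpretable. By Proposition 8, Δ has an extension. This proves (b).

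Finally assume that (a) fails, and apply Proposition 1 to Σ. The resulting theory has no extension, by Proposition 4. All its subtheories of size less than κ have extensions, by Proposition 7. So (b) fails. QED

For instance, ZFC proves that some theory has no extension although all its subtheories of size at most the continuum have one. If there is a measurable cardinal, the least one is not large enough either, since it is below every supercompact cardinal.

*Corollary 1*
> A supercompact cardinal exists if and only if there is a set 𝒪 of theories without extensions such that every theory without extensions contains a member of 𝒪, up to a one-to-one renaming of elementary sentences.

*Proof:* Given 𝒪, condition (b) holds for any infinite κ above the sizes of its members. Given a supercompact κ, let 𝒪 consist of all theories without extensions over a fixed set of κ elementary sentences. QED

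### 3.6 THE MULTIPLICITY OF EXTENSIONS

The subsystems of Σ leave much freedom of choice. The next theorem shows that this cannot be avoided.

**Theorem 2**
> Let Δ be a theory.
>
> (a) If Δ has no extension, then some countable subtheory has either no extension or $2^{\aleph_0}$ extensions.
>
> (b) If Δ has at least n extensions, where n ≤ ℵ₀, then so does some countable subtheory.
>
> (c) Having exactly one extension is κ-compact if and only if κ ≥ ℵ₁.

Part (a) adapts the method of consistency properties and splitting trees from infinitary logic (see Keisler 1971).

*Proof:* (a) Say that an argument *decides* φ if it contains or attacks φ. A Δ-argument specifies an extension exactly when it decides all sentences of Δ.

Let $K_0$ be the set of finite Δ-arguments. Let $K_{\xi+1}$ consist of the $C\in K_\xi$ such that each φ ∈ Δ is decided by some superset of C in $K_\xi$, and take intersections at limit ordinals. The sequence becomes constant, with value K say. Every member of K can be enlarged within K so as to decide any given sentence of Δ. At least one of three cases occurs.

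*Case 1: the empty argument is not in K.* For each $C\in K_\xi\setminus K_{\xi+1}$, choose $\varphi_C\in\Delta$ that is decided by no superset of C in $K_\xi$. Let Δ′ be a countable subtheory that contains $\varphi_C$ whenever it includes C. Suppose that J specifies an extension of Δ′. Let ξ be least such that some finite C ⊆ J is not in $K_{\xi+1}$. Then all finite subsets of J are in $K_\xi$. One of them includes C and decides $\varphi_C$, a contradiction. So Δ′ has no extension.

*Case 2: the empty argument is in K, and each member of K has two incompatible supersets in K.* Choose such a pair for each C ∈ K. Also choose, for each C ∈ K and φ ∈ Δ, a superset of C in K that decides φ. Let Δ′ = {φ₀, φ₁, …} be a countable subtheory closed under these choices. Starting from the empty argument, we can build subsets $C_s\in K$ of Δ′, for finite binary strings s, such that $C_{s0}$ and $C_{s1}$ are incompatible supersets of $C_s$ that decide $\varphi_{|s|}$. The unions along the branches specify $2^{\aleph_0}$ distinct extensions of Δ′.

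*Case 3: the supersets in K of some C ∈ K are pairwise compatible.* Their union J decides every sentence of Δ. Given a finite B ⊆ J, enlarge C to some C* ∈ K that decides all members of B. By compatibility C* attacks none of them, so B ⊆ C*. Hence J is conflict-free and specifies an extension of Δ, contrary to hypothesis.

(b) Let sets $J_i$ specify n distinct extensions. Start with a countable subset of Δ on which they differ pairwise. Close it as follows: for each i and each included sentence $\varphi\notin J_i$, add a finite subset of $J_i$ that attacks φ. The result Δ′ is countable, and the sets $J_i\cap\Delta'$ specify distinct extensions of it.

(c) If every countable subtheory has exactly one extension, then Δ has at least one by (a) and at most one by (b). For κ = ℵ₀, Verheij's (2002) theory {p, ×p, ××p, …} is a counterexample. QED

## 4 LOGIC PROGRAMS AND DUNG'S ARGUMENTATION FRAMEWORKS

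Logic programs and frameworks have no nested conditionals. For them we consider restrictions to a smaller vocabulary, rather than arbitrary deletions of rules or attacks.

The *restriction* of a normal propositional program to a set V of atoms consists of the rules all of whose atoms lie in V. Stable models are those of Gelfond and Lifschitz (1988).

*Corollary 2*
> Let κ be infinite. There is a supercompact cardinal ≤ κ if and only if every normal program, all of whose restrictions to fewer than κ atoms have stable models, has a stable model.

*Proof:* The 'only if' part is proven as in Theorem 1, with rules coded as terms over the atoms. Substructures then correspond to restrictions.

For the converse, assume that there is no supercompact cardinal ≤ κ and translate Σ. Replace each ×a by a new atom ā, and take the rule a ← not ā for each assumption a. For each package P, take a new fact $g_P$, together with the rules of P with $g_P$ added to their bodies. By the definition of the reduct, stable models correspond to stable sets. So there are none.

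Given V, let 𝒜′ consist of the assumptions a with a, ā ∈ V. Let 𝒫′ consist of the packages P with $g_P\in V$, except that the final rule of level n is dropped if $u^n$ or $v^n$ is not in V. A rule of 𝒫′ that is missing from the restriction either mentions an assumption outside 𝒜′, or is a reporting rule of a level without final rule. Such a rule has no effect on attacks against members of 𝒜′. So the stable models of the restriction correspond to the stable sets of (𝒜′, 𝒫′), and Proposition 7 applies. QED

A framework in the sense of Dung (1995) is a set of arguments with a binary attack relation. A *stable extension* is a set of arguments that attacks precisely the arguments outside it. A *restriction* keeps some of the arguments and all attacks among them. The guards used in Σ are not available here, and a different construction is needed.

A stationary subset S of a regular cardinal θ is *non-reflecting* if S ∩ α is non-stationary in α for every α < θ of uncountable cofinality. Such sets are a classical source of non-compactness, for instance for chromatic numbers (Shelah 2012).

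**Theorem 3**
> (a) If κ is supercompact, every framework without stable extensions has a restriction to fewer than κ arguments without stable extensions.
>
> (b) Let θ be an uncountable regular cardinal with a non-reflecting stationary subset S consisting of ordinals of cofinality ω. Then there is a framework without stable extensions, all of whose restrictions to fewer than θ arguments have stable extensions.

*Proof:* Part (a) is an instance of Magidor's theorem. For (b), fix for each δ ∈ S an increasing sequence $\eta_\delta(0),\eta_\delta(1),\dots$ cofinal in δ. Write $L(\delta,j)=\{\eta_\delta(i):i\ge j\}$. A set S′ ⊆ S is *separated* by t: S′ → ℕ if the sets L(δ, t(δ)) are pairwise disjoint.

We recall two standard facts. First, S cannot be separated, since $\delta\mapsto\eta_\delta(t(\delta))$ would be regressive and one-to-one, against Fodor's lemma.

Second, every subset of S of size less than θ can be separated. One shows by induction on β < θ that, for all α < β, the set S ∩ (α, β] can be separated by sets L(δ, t(δ)) lying above α. The successor step is immediate. At a limit β, take an increasing continuous sequence $(\beta_i)$ that starts at α, is cofinal in β, and has no term of limit index in S. Apply the hypothesis to each interval $(\beta_i,\beta_{i+1}]$. If β ∈ S, choose L(β, t(β)) above α and increase the other values t(δ) so as to avoid it. This is possible because it has only finitely many points below any δ < β.

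*The framework.* Each level n ∈ ℕ has its own copies of two kinds of arguments.

- A *claim* is a tuple (δ, j, δ′, k) with δ ≠ δ′ in S, j ≠ k, and L(δ, j) ∩ L(δ′, k) ≠ ∅. Its *rival* is (δ′, k, δ, j).
- A *verdict* is a triple (δ, r, σ), where δ ∈ S, r ∈ ℕ, and σ assigns to each j ≥ r a claim of the form (δ, j, ·, ·). Its *rank* is r.

Within a level, rivals attack each other, distinct verdicts attack each other, and the verdict (δ, r, σ) is attacked by each σ(j). In addition, the claim (δ, j, δ′, k) of level n is attacked by all verdicts of level n + 1 with rank k.

*There is no stable extension.* Suppose that E is one. It contains at most one verdict of each level. Since j ≠ k, at most one of two rivals is attacked by a verdict in E. So E contains exactly one of any two rivals.

Suppose that E contains no verdict of level n. Say that δ *wins* j if all claims (δ, j, ·, ·) of this level are in E. If δ won no j ≥ r, we could choose each σ(j) outside E, and the verdict (δ, r, σ) would not be attacked by E. So every δ wins infinitely many numbers. Let t(δ) be the second of them. For δ ≠ δ′, there are distinct j ≤ t(δ) and k ≤ t(δ′) won by δ and δ′ respectively. The sets L(δ, j) and L(δ′, k) are disjoint, for otherwise E would contain two rivals. So t separates S, which is impossible.

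Hence E contains a verdict $(\delta_n,r_n,\sigma_n)$ of every level n. Suppose that $r_{n+1}\ge r_n$. The rival of $\sigma_n(r_{n+1})$ is attacked by the verdict of level n + 1 in E. So $\sigma_n(r_{n+1})$ is in E, and it attacks the verdict of level n in E. This is impossible, so r₀ > r₁ > r₂ > …, a contradiction.

*Small restrictions have stable extensions.* Let H be a set of fewer than θ arguments. Let t separate the set of their first coordinates. Call a claim (δ, j, δ′, k) in H *sound* if j ≥ t(δ). Two rivals cannot both be sound. In each pair of rivals designate a *favourite*, taking the sound claim if there is one.

Fix a level n and x ∈ N. Here x stands for the rank of the verdict accepted at level n + 1, with ∞ for none. A claim is *available* if it is in H and its last coordinate differs from x. From each pair of rivals accept the favourite if it is available, and otherwise the other claim if that is available. Then accept one verdict in H that is not attacked by an accepted claim, if there is any. Let $f_n(x)$ be its rank, or ∞ if there is none.

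Suppose that a verdict (δ, r, σ) is accepted for x = ∞. Then each σ(j) in H is available for x = ∞ but not accepted. So its rival is a favourite in H, and σ(j) is not sound, that is, j < t(δ). These rivals have last coordinate j, so they remain available for all x ≥ t(δ). We can therefore accept the same verdict for all such x, and then $f_n$ has finite range.

Thus each $f_n$ fixes ∞ or has finite range. Take $(y_n)$ from Proposition 6, and at level n accept the arguments chosen for $x=y_{n+1}$. No accepted argument attacks another. A rejected claim in H is attacked by its accepted rival or by the accepted verdict of the next level. A rejected verdict in H is attacked by an accepted claim or by the accepted verdict of its own level. So the accepted arguments form a stable extension of the restriction to H. QED

If V = L, every infinite successor cardinal θ satisfies the hypothesis of (b) (Jensen 1972). A digraph is called *kernel-perfect* if all its induced subdigraphs have kernels. Reversing the attacks and arguing as in Corollary 1 gives the following.

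*Corollary 3*
> The kernel-perfect digraphs can be characterized by a set of forbidden induced subdigraphs if there is a supercompact cardinal, and cannot be if V = L. So the existence of such a set is independent of ZFC, provided that a supercompact cardinal is consistent with ZFC.

## 5 CONCLUSION

The two failures of compactness in DEFLOG have very different extents. Unique existence becomes compact as soon as countable subtheories are inspected. Existence becomes compact only at the first supercompact cardinal, and never if there is none. Passing from extensions to dialectical justifications does not lower that threshold. Bounding the ambiguity does: countable subtheories suffice whenever each of them has fewer than continuum many extensions.

Two questions remain open. The first is whether a supercompact cardinal is also necessary for Dung's frameworks, where only the failure of compactness under non-reflection has been shown. The second is what happens for frameworks without odd cycles, since the framework of Theorem 3 contains many.

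## REFERENCES

Andrews, U., and San Mauro, L. (2025). Complexity in finitary argumentation (extended version). arXiv:2508.16986.

Baselice, S., Bonatti, P. A., and Criscuolo, G. (2009). On finitely recursive programs. arXiv:0901.2850.

Baumann, R., and Spanring, C. (2015). Infinite argumentation frameworks: on the existence and uniqueness of extensions. *Lecture Notes in Computer Science* 9060, 281–295.

Beringer, T., and Schindler, T. (2017). A graph-theoretic analysis of the semantic paradoxes. *Bulletin of Symbolic Logic* 23, 442–492.

Boney, W. (2020). Model theoretic characterizations of large cardinals. *Israel Journal of Mathematics* 236, 133–181.

Dung, P. M. (1995). On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 321–357.

Dyrkolbotn, S., Claude Fable 5.2, and Walicki, M. (2026). Parity-safe digraphs with countably many ends are kernel-perfect. arXiv:2611.29786.

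Feller, R., and Holy, P. (2026). Large cardinal characterizations via compactness for list colourings. arXiv:2608.20883.

Gelfond, M., and Lifschitz, V. (1988). The stable model semantics for logic programming. *Proceedings of the Fifth International Conference and Symposium on Logic Programming*, 1070–1080.

Jensen, R. B. (1972). The fine structure of the constructible hierarchy. *Annals of Mathematical Logic* 4, 229–308.

Keisler, H. J. (1971). *Model Theory for Infinitary Logic*. North-Holland.

Magidor, M. (1971). On the role of supercompact and extendible cardinals in logic. *Israel Journal of Mathematics* 10, 147–157.

Magidor, M., and Väänänen, J. (2011). On Löwenheim–Skolem–Tarski numbers for extensions of first order logic. *Journal of Mathematical Logic* 11, 87–113.

Neumann-Lara, V. (1971). Seminúcleos de una digráfica. *Anales del Instituto de Matemáticas, UNAM* 11, 55–62.

Rabern, L., Rabern, B., and Macauley, M. (2013). Dangerous reference graphs and semantic paradoxes. *Journal of Philosophical Logic* 42, 727–765.

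Richardson, M. (1953). Solutions of irreflexive relations. *Annals of Mathematics* 58, 573–590.

Shelah, S. (2012). On incompactness for chromatic number of graphs. arXiv:1205.0064.

Verheij, B. (2002). On the existence and multiplicity of extensions in dialectical argumentation. arXiv:cs/0207067.

Walicki, M. (2019). Kernels of digraphs with finitely many ends. *Discrete Mathematics* 342, 473–486.

Yablo, S. (1993). Paradox without self-reference. *Analysis* 53, 251–252.

Zeng, Q. (2026). A note on dangerous acyclic digraphs without finitary Yablo minors. arXiv:2612.14981.
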